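# The spectral cut of adaptive graph-based regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularizer of a degree-normalized neighborhood graph converges to a multiple of $\int_M\|\nabla f\|^2p^\gamma dV$. The exponent $\gamma$ is meant to control the influence of the density $p$, and for $\gamma>0$ the first eigenfunction is expected to change sign where $p$ is small. We ask how the spectrum and the sign change can depend on $\gamma$. For a compact range of positive exponents we characterize the families of geometries which an arbitrarily small perturbation of $p$ can induce. In particular, by discarding an arbitrarily small fraction of the data one can prescribe the cut for all these exponents at once. For a fixed bimodal density we identify the limit of the cut as $\gamma\to\infty$. It avoids the valley between the modes and climbs the higher mode to an explicit level.

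## 1 Introduction

A neighborhood graph reflects both the shape of the set on which the data lie and their distribution on that set. The usual way to balance the two is to divide the edge weights by the $\lambda$-th power of the degrees [5]. Hein [13] showed that the resulting smoothness functional converges, uniformly over Hölder balls, to a multiple of $\int_M\|\nabla f\|^2p^\gamma dV$ with $\gamma=2-2\lambda$. He regards geometry and density as independent structures, with $\gamma$ acting on the second. From the Rayleigh quotient he argues that for $\gamma>0$ the first non-constant eigenfunction changes sign where the density is low, see also [14]. The goal of this paper is to find out what the exponent really controls: how can the spectrum of one density, and in particular the location of this sign change, vary with $\gamma$?

The existing results on clustering concern particular exponents or particular densities. For $\lambda=0$ the consistency of spectral clustering is proved in [11]. In [16] it is shown that nearly separated clusters are recovered. Densities whose spectral cut has poor isoperimetry are given in [4], and [17] gives examples in which two graph constructions lead to different optimal cuts. If the metric may be chosen freely, one can prescribe finitely many eigenvalues [6] or the first nodal set [8] of a single operator. The possible limits of a single scalar conductivity are also known [18, 3]. In our problem the metric is fixed, and one scalar function has to produce both the energy and the measure for a continuum of exponents.

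We go beyond these results in three ways. First we give a necessary and sufficient condition for a family of metrics, indexed by $\gamma$, to be induced by small perturbations of a given density. Second we deduce that the cut and the spectral gap can be approximately prescribed as functions of $\gamma$. Third we locate the cut of a fixed bimodal density for large $\gamma$.

The first result uses lamination and the div-curl argument of Murat and Tartar [20]. The use of laminates to realize a whole conductivity function comes from the theory of composites [19]. The third result uses exponential estimates of a kind which is classical in metastability [10, 15, 2], and we derive them by the logarithmic transformation of [9]. What we add there is the location of the sign change.

## 2 The weighted Laplacian and its cut

We first fix the notation. Then we sketch the main results and discuss what they mean for clustering.

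### 2.1 The smoothness functional and its spectrum

Throughout, $M$ is a smooth compact connected Riemannian manifold without boundary, of dimension $m\ge2$. A *density* is a smooth positive function with integral one. The weighted Laplacian is $\Delta_\gamma=p^{-\gamma}\operatorname{div}(p^\gamma\nabla)$, and $\Delta$ is the Laplace-Beltrami operator. For a symmetric endomorphism $A$ we write $A[\xi]=\langle A\xi,\xi\rangle$. Inequalities between endomorphisms refer to these quadratic forms.

**Definition 1 (Medium).** *A medium is a pair $(A,\rho)$ of a measurable field of symmetric endomorphisms of $TM$ and a measurable function, both bounded above and below by positive constants. Its energy is $\int_MA[\nabla f]\,dV$, and its operator is $L=-\rho^{-1}\operatorname{div}(A\nabla)$ on $L^2(\rho\,dV)$. We denote by $0=\mu_0<\mu_1\le\dots$ the eigenvalues of $L$ and by $u_j$ orthonormal eigenfunctions. For $\phi\in C_c(\mathbb R)$ we set*
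$$k_\phi(x,y)=\sum_j\phi(\mu_j)\,u_j(x)u_j(y).$$
*If $\mu_1$ is simple, the cut is the zero set of $u_1$.*

Thus $-\Delta_\gamma$ is the operator of $(p^\gamma\,\mathrm{Id},p^\gamma)$. If gradients are measured in another metric $\langle G\cdot,\cdot\rangle$ while the measure is kept, one obtains the medium $(p^\gamma G^{-1},p^\gamma)$.

### 2.2 The cut as a function of the exponent

**Sketch of main results.** *Let $I\subset(0,\infty)$ be a compact interval. Arbitrarily small perturbations of $p$, which raise it at most by a factor $e^K$, can induce the metric $G_\gamma$ for all $\gamma\in I$ at once if and only if*
$$e^{K\gamma}(G_\gamma-\mathrm{Id})\quad\text{is non-negative and non-decreasing in }\gamma .$$
*Without a bound on the factor, the only condition is $G_\gamma\ge\mathrm{Id}$.*

*If $p$ is fixed and has two modes with $p(x_0)>p(x_1)$, joined by a pass of height $p_*$, then as $\gamma\to\infty$ the largest value of $p$ on the cut tends to*
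$$p_*\,\frac{p(x_0)}{p(x_1)}.$$

The precise statements are Theorems 2 and 3.

The first result shows that a change of $\gamma$ can change the geometry seen by the spectrum. Every smooth family of metrics satisfies the condition with $K=0$ after multiplication by $e^{C\gamma}$ with $C$ large, and this factor does not affect the eigenfunctions.

Uniform approximation over Hölder balls cannot detect this. The smoothness functionals of $p$ and of a perturbation $\tilde p$ differ by at most $\|\nabla f\|_\infty^2\|\tilde p^\gamma-p^\gamma\|_{L^1}$. Note however that our perturbations have a fine structure, so that a graph needs a small neighborhood size to resolve them.

The second result involves no fine structure. The limit level is strictly above the pass. If the lower mode rises only slightly above the pass, the cut comes close to the global maximum of the density. The region between the valley and the cut has negligible mass under the normalized weight $p^\gamma$, but it contains a fixed fraction of the data.

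## 3 Laminates on compact Riemannian manifolds

In this section we collect the facts from homogenization which we need. We then construct mixtures whose effective tensor has a prescribed dependence on $\gamma$.

### 3.1 Technicalities on the convergence of media

**Definition 2 (Spectral convergence).** *Media converge spectrally if every $\mu_j$ converges and every $k_\phi$ converges uniformly on $M\times M$, in each case to the corresponding object of the limit medium. Families of media indexed by $\gamma\in I$ converge spectrally if this holds uniformly in $\gamma$.*

In particular the eigenfunction of a simple eigenvalue converges uniformly, up to sign.

If $\chi\ge0$ equals one on the supports of $\phi$ and $\psi$, then $|k_\phi-k_\psi|\le\|\phi-\psi\|_\infty\max_xk_\chi(x,x)$. Countably many $\phi$ therefore suffice, and we may use diagonal sequences.

We write $A_n\xrightarrow{\Gamma}A$ if the energies $E_n$ $\Gamma$-converge to $E$ in $L^2$. This means that $f_n\to f$ implies $\liminf E_n(f_n)\ge E(f)$, and that every $f$ has a recovery sequence $f_n\to f$ with $E_n(f_n)\to E(f)$.

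**Lemma 1.** *Let $(A_n,\rho_n)$ be media with common upper and lower bounds. If $A_n\xrightarrow{\Gamma}A$ and $\rho_n\to\rho$ weakly-$*$ in $L^\infty$, then they converge spectrally to $(A,\rho)$.*

**Proof:** This is standard, and we recall the argument. By the parallelogram law, linear combinations of recovery sequences are recovery sequences. The min-max principle then gives $\limsup\mu_j^n\le\mu_j$.

By the De Giorgi-Nash estimate [12, Theorem 8.24], for each $j$ the functions $u_j^n$ are bounded in a Hölder space. Along a subsequence they converge uniformly to functions $v_j$ which are orthonormal in $L^2(\rho\,dV)$, and $\mu_j^n\to\mu_j'\le\mu_j$.

On the span of $v_0,\dots,v_j$ the liminf inequality gives $E(f)\le\mu_j'\|f\|^2$. Hence $\mu_j'=\mu_j$, and by induction $v_j$ is an eigenfunction for $\mu_j$. Since only boundedly many terms contribute to $k_\phi^n$, the claim follows. $\square$

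Given tensors $A^1,\dots,A^l$, positive fractions $\theta_i$ with sum one and a vector $\nu\ne0$, the *laminate* with normal $\nu$ is defined by
$$A^*[\xi]=\min\Big\{\sum_i\theta_iA^i[\xi+s_i\nu]\ \Big|\ \sum_i\theta_is_i=0\Big\}.\tag{1}$$
If the $A^i$ are scalars, $A^*$ is their harmonic mean on $\nu$ and their arithmetic mean on $\nu^\perp$. The following facts are local, so they carry over to $M$ through charts.

**Proposition 1 ([20, 1, 7]).** *Let all fields have common upper and lower bounds.*

*(i) If $A_n\to A$ almost everywhere, then $A_n\xrightarrow{\Gamma}A$. Two sequences whose difference tends to zero in $L^\infty$ have the same $\Gamma$-limit.*

*(ii) Let finitely many disjoint open sets cover $M$ up to a null set. On each of them let continuous fields $A^i$, fractions $\theta_i$ and a smooth function $\varphi$ without critical points be given. Divide $[0,1)$ into intervals of lengths $\theta_i$, and put $A_n(x)=A^i(x)$ if $n\varphi(x)\bmod1$ lies in the $i$-th interval. Then $A_n\xrightarrow{\Gamma}A^*$, where $A^*(x)$ is given by (1) with $\nu=\nabla\varphi(x)$.*

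All families below are continuous from $I$ to $L^\infty$. By Lemma 1 their eigenvalues and kernels are continuous in $\gamma$. Spectral convergence of families can therefore be checked along sequences $\gamma_n\to\gamma$.

### 3.2 Laminates with prescribed dependence on the exponent

Fix $I=[a,b]\subset(0,\infty)$, a number $0\le K<\infty$ and a Euclidean space of dimension $m\ge2$.

**Definition 3 (Scheme).** *A scheme of depth zero is a number $q\in(0,e^K]$. We attach to it*
$$A(\gamma)=q^\gamma\,\mathrm{Id},\qquad\rho(\gamma)=q^\gamma,\qquad\omega=|q-1|.$$
*A scheme of depth at most $l+1$ consists of finitely many schemes of depth at most $l$, fractions $\theta_i$ and a normal $\nu$. Its tensor $A(\gamma)$ is given by (1), and its $\rho(\gamma)$ and $\omega$ are the averages with weights $\theta_i$.*

The number $q$ will be the factor by which the density is changed, and $\omega$ measures the size of the change. Fractions and normals do not depend on $\gamma$.

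**Theorem 1.** *Let $R(\gamma)\ge0$ be a continuous family of symmetric matrices such that $e^{K\gamma}R(\gamma)$ is non-decreasing on $I$. Then there is a sequence of schemes such that, uniformly on $I$,*
$$A\to(\mathrm{Id}+R)^{-1},\qquad\rho\to1,\qquad\omega\to0 .$$

**Proof:** Let $\mathcal R$ be the set of continuous families $R\ge0$ for which the conclusion holds. It contains $0$ and is closed under uniform limits.

We first show that $R\in\mathcal R$ implies $R+\nu\nu^T/c\in\mathcal R$ whenever $\|\nu\|=1$ and
$$c(\gamma)=\beta_1q_1^\gamma+\beta_2q_2^\gamma,\qquad\beta_i>0,\quad0<q_i\le e^K.\tag{2}$$
The idea is to insert thin insulating walls with two kinds of pores.

Choose a non-zero $\nu'\perp\nu$, which is possible since $m\ge2$. For small $\delta$, laminate the numbers $q_1$, $q_2$, $\delta^{2/a}$ with fractions $\delta\beta_1$, $\delta\beta_2$, $1-\delta\beta_1-\delta\beta_2$ and normal $\nu'$. Since $\delta^{2\gamma/a}\le\delta^2$, the resulting tensor $W$ satisfies, uniformly on $I$,
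$$0<W\le w\,\mathrm{Id},\qquad W\nu=w\nu,\qquad w=\delta c+O(\delta^2).$$

Now take any scheme, with tensor $A$. Laminate it with the wall, using fractions $1-\delta$, $\delta$ and normal $\nu$. By (1) the new tensor is
$$A_\delta[\xi]=\min_s\Big\{(1-\delta)A\Big[\xi-\frac{s\nu}{1-\delta}\Big]+\delta W[\xi]+2sw\langle\xi,\nu\rangle+\frac w\delta s^2\Big\}.$$
As $\delta\to0$, the coefficients of this quadratic polynomial in $s$ converge uniformly on $I$. Therefore
$$A_\delta[\xi]\to\min_s\big\{A[\xi-s\nu]+cs^2\big\}=A[\xi]-\frac{\langle A\xi,\nu\rangle^2}{c+A[\nu]}=\Big(A^{-1}+\frac{\nu\nu^T}c\Big)^{-1}[\xi].$$
The quantities $\rho$ and $\omega$ change by $O(\delta)$. Applying this to schemes which approximate $R$ proves the claim.

Next let $R$ be as in the theorem. Extend $B(\gamma)=e^{K\gamma}R(\gamma)$ to a continuous non-decreasing function on $\mathbb R$ which vanishes below $a-1$ and is constant above $b$. As $T\to\infty$,
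$$\int\frac{dB(t)}{1+e^{-T(\gamma-t)}}\to B(\gamma)$$
uniformly, because the left side is the convolution of $B$ with an approximate identity.

For fixed $T$ the integral is a uniform limit of Riemann-Stieltjes sums. Every increment of $B$ is a sum of matrices $\beta\nu\nu^T$ with $\beta>0$. Hence $R$ is a uniform limit of finite sums of terms $\nu\nu^T/c$ with
$$c(\gamma)=\beta^{-1}e^{K\gamma}+\beta^{-1}e^{Tt}e^{(K-T)\gamma}.$$
These functions have the form (2), so $R\in\mathcal R$. $\square$

## 4 The geometry and the cut induced by the weighted Laplacian

### 4.1 Assumptions

For bounded exponents we work in the following setting.

**Assumption 1**
- *$p$ is a density, $I=[a,b]\subset(0,\infty)$ and $K\in[0,\infty]$,*
- *$G_\gamma(x)$ is a positive definite symmetric endomorphism of $T_xM$, continuous in $(\gamma,x)\in I\times M$.*

We call a sequence of densities $p_n$ a *$K$-perturbation* of $p$ if $p_n\to p$ in $L^r$ for every $r<\infty$ and $\limsup_n\max_Mp_n/p\le e^K$.

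For large exponents we use instead the following assumption.

**Assumption 2**
- *$p$ is a density whose critical points are all non-degenerate,*
- *$p$ has exactly two local maxima $x_0,x_1$, and $p(x_0)>p(x_1)$.*

The height $p_*$ of the pass is the supremum, over all paths from $x_0$ to $x_1$, of the minimum of $p$ on the path. Thus $p_*<p(x_1)$. Let $d_p(x,y)$ be the Agmon distance, that is the infimum of $\int\|\nabla\log p\|\,ds$ over paths from $x$ to $y$. We set
$$Q(x)=\frac12\Big(d_p(x,x_1)+\log\frac{p(x)}{p(x_1)}\Big),\qquad\kappa=\log\frac{p(x_0)}{p(x_1)}.$$
The function $Q$ is the Freidlin-Wentzell cost of reaching $x_1$ from $x$:
$$Q(x)=\inf_{c:\,x\to x_1}\frac12\int\big(\|\nabla\log p\|\,\|\dot c\|-\langle\nabla\log p,\dot c\rangle\big)\,dt.\tag{3}$$
It is non-negative and Lipschitz. It vanishes on the closure of the basin of $x_1$ under gradient ascent, and so on the valley which separates the two basins.

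### 4.2 Results and Proofs

**Theorem 2.** *Under Assumption 1 the following are equivalent.*

*(a) There is a $K$-perturbation $p_n$ of $p$ such that the families $(p_n^\gamma\,\mathrm{Id},p_n^\gamma)_{\gamma\in I}$ converge spectrally to $(p^\gamma G_\gamma^{-1},p^\gamma)_{\gamma\in I}$.*

*(b) $G_\gamma\ge\mathrm{Id}$, and if $K<\infty$, then $\gamma\mapsto e^{K\gamma}(G_\gamma(x)-\mathrm{Id})$ is non-decreasing for every $x$.*

**Proof:** We write $R_\gamma=G_\gamma-\mathrm{Id}$.

*(b) implies (a) for $K<\infty$.* Fix $\epsilon>0$ and $z\in M$. Theorem 1 gives a scheme in $T_zM$ such that on $I$
$$\|A(\gamma)-G_\gamma^{-1}\|<\epsilon,\qquad|\rho(\gamma)-1|<\epsilon,\qquad\omega<\epsilon.\tag{4}$$
For each of its finitely many normals $\nu$ choose a smooth $\varphi$ with $\nabla\varphi(z)=\nu$. The normals $\nabla\varphi(x)$ define a scheme in $T_xM$ for $x$ near $z$. It has the same $\rho$ and $\omega$, and its tensor is continuous in $(\gamma,x)$. So (4) holds on a small ball around $z$.

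Finitely many such balls cover $M$. Removing from each ball the closures of the preceding ones gives disjoint open sets of full total measure, each carrying a field of schemes. We call a family $(p^\gamma A,p^\gamma\rho)$ which is given in this piecewise way *laminated*. By (4), Proposition 1(i) and Lemma 1, the target family is a spectral limit of laminated families with $\int\omega\,dV\to0$.

Consider now one laminated family of depth at most $l+1$. Replace its outermost lamination by the layers of Proposition 1(ii). This gives a sequence of laminated families of depth at most $l$.

Only finitely many numbers $q$ occur in this sequence, and (1) is monotone and homogeneous. Hence all its media have common bounds, and
$$A(\gamma')\le e^{C|\gamma-\gamma'|}A(\gamma)$$
with a common $C$, and likewise for $\rho$. The functions $\rho$ and $\omega$ converge weakly-$*$ to their averages. Proposition 1 and Lemma 1, applied along $\gamma_n\to\gamma$, show that the sequence converges spectrally to the given family.

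By induction and a diagonal argument, the target is a spectral limit of families of depth zero. These have the form $((pq)^\gamma\,\mathrm{Id},(pq)^\gamma)$, where $q$ takes finitely many values in $(0,e^K]$, and $\|q-1\|_{L^1}=\int\omega\,dV\to0$.

Each such $q$ is an almost everywhere limit of smooth functions with the same bounds. Using Lemma 1 once more, we may thus assume that the functions $q=q_n$ are smooth. Finally put $p_n=pq_n/\int pq_n\,dV$. The normalizing constants tend to one, so (a) holds.

*(b) implies (a) for $K=\infty$.* Extend $R$ constantly beyond $I$, mollify it in $\gamma$ and add a small multiple of $\mathrm{Id}$. This gives uniform approximations $R^l$ which are positive definite and continuously differentiable in $\gamma$. By compactness $\partial_\gamma R^l+K_lR^l\ge0$ for some finite $K_l$. The first case, Lemma 1 and a diagonal sequence with $\|p_l-p\|_{L^l}<1/l$ give (a).

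*(a) implies $G_\gamma\ge\mathrm{Id}$.* Fix $\gamma$ and put $\rho_n=p_n^\gamma$ and $\rho=p^\gamma$, so that $\rho_n\to\rho$ in $L^1$. If $f$ is smooth and $\phi(t)\le t$ for $t\ge0$, then
$$\int\|\nabla f\|^2\rho_n\,dV\ge\iint k^n_\phi(x,y)f(x)f(y)\rho_n(x)\rho_n(y)\,dV\,dV.$$
Let $n\to\infty$ and take the supremum over $\phi$. We obtain
$$\int\|\nabla f\|^2\rho\,dV\ge\int G_\gamma^{-1}[\nabla f]\,\rho\,dV .$$
Inserting $f=t^{-1}\zeta\sin(t\varphi)$ with arbitrary smooth $\zeta,\varphi$ and letting $t\to\infty$ gives $G_\gamma^{-1}\le\mathrm{Id}$.

*(a) implies the monotonicity.* Let $K<\infty$. The functions $q_n=p_n/p$ are bounded and tend to one in measure. They need not have a common lower bound, so we first identify the limits of the fluxes directly.

Let $L_n$, $L$ be the operators at the exponent $\gamma$. Let $\mathcal D$ be the linear span of the eigenfunctions of $L$, which consists of continuous functions and is dense in $H^1$. For an element $f$ of the eigenbasis put
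$$f_n=\int k^n_\phi(\cdot,y)f(y)\rho_n(y)\,dV(y),$$
where $\phi=1$ at its eigenvalue, and extend this linearly to $\mathcal D$. Then $f_n$ is smooth, and by (a) we have $f_n\to f$ and $L_nf_n\to Lf$ uniformly.

In particular the energies of the $f_n$ are bounded, so the fluxes $j_n=q_n^\gamma\nabla f_n$ are bounded in $L^2$. Along one subsequence they have a weak limit $J_f$ for every $f\in\mathcal D$. Passing to the limit in the weak form of the equation gives
$$\int\langle J_f,\nabla\zeta\rangle\rho\,dV=\int\zeta\,(Lf)\,\rho\,dV\tag{5}$$
for smooth $\zeta$, and hence for all $\zeta\in H^1$.

Suppose that smooth functions $v_n$ converge uniformly to some $v\in H^1$. For smooth $\zeta$,
$$\int\zeta\langle j_n,\nabla v_n\rangle\rho\,dV=\int\zeta v_n(L_nf_n)\rho_n\,dV-\int v_n\langle j_n,\nabla\zeta\rangle\rho\,dV.$$
We let $n\to\infty$ and use (5) with the test function $\zeta v$. This yields
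$$\langle j_n,\nabla v_n\rangle\to\langle J_f,\nabla v\rangle\quad\text{as distributions.}\tag{6}$$
In particular $\langle J_f,\nabla v\rangle=\langle J_v,\nabla f\rangle$ for $f,v\in\mathcal D$.

Put $Y_f=J_f-G_\gamma^{-1}\nabla f$ and consider on $\mathcal D$ the trilinear form
$$\Theta(\zeta,f,v)=\int\zeta\,\langle Y_f,\nabla v\rangle\,\rho\,dV .$$
It is symmetric in $(f,v)$. By (5) we have $\int\langle Y_f,\nabla(\zeta v)\rangle\rho\,dV=0$, so it is antisymmetric in $(\zeta,v)$. A trilinear form with these two properties vanishes.

By density $\Theta(\zeta,f,v)=0$ also for smooth $v$. For such $v$ the function $\langle Y_f,\nabla v\rangle$ lies in $L^2$ and is orthogonal to $\mathcal D$. Hence $Y_f=0$, that is $J_f=G_\gamma^{-1}\nabla f$.

Now let $\gamma'>\gamma$ and mark the corresponding objects by a prime. Take $f\in\mathcal D$ and $f'\in\mathcal D'$, and put
$$J=G_\gamma^{-1}\nabla f,\qquad J'=G_{\gamma'}^{-1}\nabla f',\qquad\xi_n=\nabla f_n-J,\qquad\xi_n'=\nabla f_n'-J'.$$
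Note that $q_n^{\gamma'-\gamma}j_n\to J$ weakly in $L^2$. Expanding the products and using (6) at both exponents, we get as distributions
$$q_n^\gamma\|\xi_n\|^2\to R_\gamma[J],\qquad q_n^{\gamma'}\|\xi_n'\|^2\to R_{\gamma'}[J'],$$
and
$$q_n^{\gamma'}\langle\xi_n,\xi_n'\rangle=\langle j_n',\nabla f_n\rangle-\langle j_n',J\rangle-\langle q_n^{\gamma'-\gamma}j_n,J'\rangle+q_n^{\gamma'}\langle J,J'\rangle\to\langle R_\gamma J,J'\rangle .$$

Let $s=e^{-K(\gamma'-\gamma)}$, so that $s^2q_n^{\gamma'}\le(s+o(1))q_n^\gamma$. From $q_n^{\gamma'}\|\xi_n'-s\xi_n\|^2\ge0$ we conclude
$$R_{\gamma'}[J']-2s\langle R_\gamma J,J'\rangle+sR_\gamma[J]\ge0\quad\text{almost everywhere.}$$
By density this holds for all smooth $f,f'$, and then at every point by continuity. At a given point we can make $J=J'$ equal to any given vector. Thus $R_{\gamma'}\ge sR_\gamma$, which is the monotonicity in (b). $\square$

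We now prescribe the cut. In the next statement $I_0$ may be an interval, in which case the cut follows a moving hypersurface. It may also be a finite set, in which case the prescribed cuts need not be related at all.

**Corollary 1 (Arbitrary cuts).** *Let $p$ be a density, let $I_0\subset(0,\infty)$ be compact and let $F_\gamma(x)$ be smooth on $\mathbb R\times M$. For $\gamma\in I_0$ suppose that $0$ is a regular value of $F_\gamma$, and that $\{F_\gamma>0\}$ and $\{F_\gamma<0\}$ are non-empty and connected. Then for every $\epsilon>0$ there is a density $\tilde p\le(1+\epsilon)p$ with the following property. For every $\gamma\in I_0$ the eigenvalue $\mu_1$ of $(\tilde p^\gamma\,\mathrm{Id},\tilde p^\gamma)$ is simple, and with a suitable choice of sign*
$$u_1F_\gamma>0\quad\text{on }\{|F_\gamma|\ge\epsilon\}.$$

**Proof:** Choose a smooth $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$ and consider the scalar field
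$$G_\gamma=1+\delta^{-3/2}\chi(F_\gamma/\delta).$$
We first show that for small $\delta$ the media $(p^\gamma G_\gamma^{-1}\mathrm{Id},p^\gamma)$ have the stated property. All constants are uniform in $\gamma\in I_0$.

The function $2F_\gamma/\delta$, truncated at $\pm1$, has energy $O(\delta^{1/2})$ and variance bounded below. So $\mu_1\le C\delta^{1/2}$. Let $u$ be a normalized eigenfunction for $\mu_1$.

For a fixed small $\tau_0$, the gradient lines of $F_\gamma$ fibre the collar $\{|F_\gamma|<\tau_0\}$. The integral of $G_\gamma$ over a fibre is at most $C\delta^{-1/2}$. On each fibre the Cauchy-Schwarz inequality therefore gives
$$\sup u^2\le C\int u^2+C\delta^{-1/2}\int G_\gamma^{-1}\|\nabla u\|^2 .$$
Integrating over the fibres, we get $\int_{|F_\gamma|<\tau}u^2\,dV\le C\tau$ for $\tau<\tau_0$.

Let now $\delta\to0$ and $\gamma\to\gamma_0\in I_0$ along any sequence. By elliptic regularity, a subsequence of the $u$ converges locally uniformly on $\{F_{\gamma_0}\ne0\}$ to a function which is constant on each side. By the collar estimate it also converges in $L^2$. The limit has mean zero and norm one. So it is unique up to sign, and it has opposite signs on the two sides.

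Two orthogonal sequences of eigenfunctions cannot both have such a limit. This proves simplicity and the sign property for all $\gamma\in I_0$ once $\delta$ is small.

Fix such a $\delta$ and an interval $I\supset I_0$. For large $C$ the family $e^{C\gamma}G_\gamma\,\mathrm{Id}$ satisfies (b) with $K=0$, and it has the same eigenfunctions. Theorem 2 gives a $0$-perturbation $p_n$, and we take $\tilde p=p_n$ with $n$ large. $\square$

A sample from $\tilde p$ arises from a sample from $p$ by keeping a point $x$ with probability $\tilde p(x)/((1+\epsilon)p(x))$. On average this discards a fraction less than $\epsilon$ of the data.

**Corollary 2 (Arbitrary spectral gap).** *Let $\mu:I\to(0,\infty)$ be continuous and let $\epsilon>0$. There is a density on $M$ such that the first non-zero eigenvalue of $-\Delta_\gamma$ is within $\epsilon$ of $\mu(\gamma)$ for all $\gamma\in I$.*

**Proof:** Let $V$ be a Morse function with exactly one local minimum. For the weight $e^{-tV}$, the number of eigenvalues which stay bounded as $t\to\infty$ equals the number of local minima [15]. So for $p\propto e^{-tV}$ with $t$ large, the first non-zero eigenvalue satisfies $\mu_1(p,\gamma)\ge\mu(\gamma)$ on $I$. Apply Theorem 2 with $K=\infty$ and $G_\gamma=\frac{\mu_1(p,\gamma)}{\mu(\gamma)}\mathrm{Id}$. $\square$

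Since $\Delta_\gamma$ generates the Langevin diffusion in the potential $-\log p$ at inverse temperature $\gamma$, this also applies to the relaxation time as a function of temperature.

We turn to a fixed density and large exponents. The next two lemmas hold under Assumption 2 and are proved in the appendix.

**Lemma 2.** *Let $w=w_\gamma>0$ be smooth with $|\Delta_\gamma w|\le w$. Then as $\gamma\to\infty$,*

*(i) $w/w(x_i)\to1$ uniformly on $B(x_i,r/\sqrt\gamma)$, for $i=0,1$ and every fixed $r$,*

*(ii) $w\ge w(x_1)\,e^{-\gamma(Q+o(1))}$ uniformly on $M$.*

**Lemma 3.** *There are $r,c_0>0$ and a smooth $\Lambda\ge0$ with the following properties. Let $B_i$ be the closed ball of radius $r/\sqrt\gamma$ around $x_i$, and let $D=M\setminus(B_0\cup B_1)$.*

*(i) For large $\gamma$ we have $\Delta_\gamma\Lambda\le-c_0$ on $D$.*

*(ii) $Q$ is a uniform limit of smooth functions $Z$, each of which satisfies $\Delta_\gamma e^{-\gamma Z}\le-e^{-\gamma Z}$ on $D$ for large $\gamma$.*

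**Theorem 3.** *Let Assumption 2 hold and let $\epsilon>0$. For large $\gamma$ the eigenvalue $\mu_1$ of $-\Delta_\gamma$ is simple, and with a suitable choice of sign*
$$u_1>0\ \text{ on }\{Q\le\kappa-\epsilon\},\qquad u_1<0\ \text{ on }\{Q\ge\kappa+\epsilon\}.$$
*The set $\{Q=\kappa\}$ has volume zero, and the cut $\Sigma_\gamma$ satisfies*
$$\lim_{\gamma\to\infty}\ \max_{\Sigma_\gamma}p=p_*\,\frac{p(x_0)}{p(x_1)}.$$

**Proof:** Every component of $\{p>p_*\}$ contains a local maximum, so there are exactly two components, $C_0\ni x_0$ and $C_1\ni x_1$. Choose $p_*<t<t'<p(x_1)$ and a smooth $\vartheta$ which vanishes below $t$ and equals one above $t'$. The two functions $\vartheta(p)1_{C_i}$ have disjoint supports, and their Rayleigh quotients tend to zero. Hence $\mu_1\to0$.

*Values at the modes.* Let $u$ be any eigenfunction for $\mu_1$ and put $\ell=-\min u>0$. The function $w=u+2\ell$ satisfies $w\ge\ell$ and $|\Delta_\gamma w|=\mu_1|u|\le\mu_1w$. So Lemma 2 applies to it.

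By Lemma 3(i) we have $\Delta_\gamma(u+\mu_1\ell\Lambda/c_0)\le0$ on $D$. This function therefore attains its minimum on $B_0\cup B_1$. Thus $w\le(1+o(1))\ell$ at some point of one of the balls, and Lemma 2(i) gives $u=(1+o(1))\min u$ on that ball.

The same argument for $-u$ gives $u=(1+o(1))\max u$ on a ball, which must be the other one. In particular no eigenfunction for $\mu_1$ vanishes at $x_1$, so $\mu_1$ is simple. We choose sign and normalization so that
$$\max u=1,\qquad u=1+o(1)\ \text{ on }B_1,\qquad u=-(1+o(1))\ell\ \text{ on }B_0 .$$

*Two-sided bounds.* Lemma 2(ii) gives
$$u+2\ell\ge e^{-\gamma(Q+o(1))}.\tag{7}$$

For the opposite bound put $v=u+\ell/2$. Then $\Delta_\gamma v\ge-\mu_1v$, and $v<0$ on $B_0$. Take $Z$ from Lemma 3(ii). If $ve^{\gamma Z}$ had a positive maximum in $D$, then $\Delta_\gamma v\le-v<-\mu_1v$ at that point, which is impossible. So the maximum is attained on $B_1$, where $Q=o(1)$ and $v\le1+\ell$. Since $Z$ is arbitrarily close to $Q$,
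$$u+\ell/2\le(1+\ell)\,e^{-\gamma(Q-o(1))}.\tag{8}$$

*The size of $\ell$.* Since $d_p(x,x_1)\ge\log(p(x)/p(x_1))$, the maximum of $\log p-Q$ is $\log p(x_1)$. Hence
$$\frac{\int e^{-\gamma Q}p^\gamma dV}{\int p^\gamma dV}=e^{-\gamma(\kappa+o(1))}.$$
We integrate (7) and (8) against $p^\gamma$ and use $\int up^\gamma dV=0$. This gives $\ell\ge e^{-\gamma(\kappa+o(1))}$ and $\ell/(1+\ell)\le e^{-\gamma(\kappa-o(1))}$. As $\kappa>0$, it follows that $\ell=e^{-\gamma(\kappa+o(1))}$. Now (7) and (8) give the two sign statements, and so
$$\max_{\Sigma_\gamma}|Q-\kappa|\to0.\tag{9}$$

*The height of the cut.* For almost every starting point gradient ascent ends at $x_0$ or $x_1$, since the stable manifolds of the other critical points have positive codimension. Ascent does not leave $C_i$. Hence $Q=0$ on $\overline{C_1}$, and by (9) the cut eventually avoids $C_1$.

Every path from $C_0$ to $x_1$ descends to the level $p_*$. So (3) gives $Q\ge\log(p/p_*)$ on $C_0$. In particular $Q(x_0)>\kappa$, and (9) yields $\limsup\max_{\Sigma_\gamma}p\le p_*e^\kappa$.

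For the lower bound, note that $x_0$ and $x_1$ lie in one component of $\{p\ge t\}$ for every $t<p_*$, and by compactness also for $t=p_*$. No point of height $p_*$ is a local maximum, so $\{p\ge p_*\}=\overline{C_0}\cup\overline{C_1}$. The two closures therefore have a common point, and $Q$ vanishes there.

Near this point choose $z\in C_0$ with $Q(z)<\eta<\kappa$ whose ascent line ends at $x_0$. On this line (3) gives $Q\le\eta+\log(p/p_*)$. For large $\gamma$ we have $u(z)>0>u(x_0)$, so the line meets $\Sigma_\gamma$. By (9), $p\ge p_*e^{\kappa-\eta-o(1)}$ at the meeting point. Since $\eta>0$ is arbitrary, the limit follows.

*The level set is null.* At almost every point $x$ of $\{Q=\kappa\}$ we have $\nabla p\ne0$ and $\nabla Q=0$. The latter means $\nabla d_p(\cdot,x_1)=-\nabla\log p$. A $d_p$-shortest path from such a point to $x_1$ therefore starts in the direction $\nabla p$.

Away from the critical points, both this path and the ascent line are geodesics of the smooth metric $\|\nabla\log p\|^2\langle\cdot,\cdot\rangle$. So the path follows the ascent line to its endpoint, and $Q$ is constant along that line. For almost every $x$ the endpoint is $x_0$ or $x_1$, where $Q\ne\kappa$. Hence $\{Q=\kappa\}$ has volume zero. $\square$

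Thus neither a positive nor a large exponent places the sign change in the valley of the density. Theorem 3 concerns the threshold zero, as does the argument in [13], and other thresholds can give other partitions. We have not treated more than two modes, where the cost $Q$ has to be corrected for the intermediate maxima.

## References

[1] G. Allaire. *Shape optimization by the homogenization method*. Springer, New York, 2002.

[2] A. Bovier, V. Gayrard, and M. Klein. Metastability in reversible diffusion processes II: precise asymptotics for small eigenvalues. *J. Eur. Math. Soc.*, 7:69–99, 2005.

[3] M. Camar-Eddine and P. Seppecher. Closure of the set of diffusion functionals with respect to the Mosco-convergence. *Math. Models Methods Appl. Sci.*, 12:1153–1176, 2002.

[4] T. Chu, G. Miller, and N. Walkington. Spectral clustering on large datasets: when does it work? Theory from continuous clustering and density Cheeger-Buser. arXiv:2305.06541, 2023.

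[5] R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.*, 21:5–30, 2006.

[6] Y. Colin de Verdière. Construction de laplaciens dont une partie finie du spectre est donnée. *Ann. Sci. École Norm. Sup.*, 20:599–615, 1987.

[7] G. Dal Maso. *An introduction to Γ-convergence*. Birkhäuser, Boston, 1993.

[8] A. Enciso and D. Peralta-Salas. Eigenfunctions with prescribed nodal sets. *J. Differential Geom.*, 101:197–211, 2015.

[9] L. C. Evans and H. Ishii. A PDE approach to some asymptotic problems concerning random differential equations with small noise intensities. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 2:1–20, 1985.

[10] M. I. Freidlin and A. D. Wentzell. *Random perturbations of dynamical systems*. Springer, third edition, 2012.

[11] N. García Trillos and D. Slepčev. A variational approach to the consistency of spectral clustering. *Appl. Comput. Harmon. Anal.*, 45:239–281, 2018.

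[12] D. Gilbarg and N. S. Trudinger. *Elliptic partial differential equations of second order*. Springer, Berlin, 2001.

[13] M. Hein. Uniform convergence of adaptive graph-based regularization. In *Proc. of the 19th Conf. on Learning Theory (COLT)*. Springer, 2006.

[14] M. Hein, J.-Y. Audibert, and U. von Luxburg. Graph Laplacians and their convergence on random neighborhood graphs. *J. Mach. Learn. Res.*, 8:1325–1368, 2007.

[15] B. Helffer and J. Sjöstrand. Puits multiples en mécanique semi-classique IV: étude du complexe de Witten. *Comm. Partial Differential Equations*, 10:245–340, 1985.

[16] F. Hoffmann, B. Hosseini, A. A. Oberai, and A. M. Stuart. Spectral analysis of weighted Laplacians arising in data clustering. arXiv:1909.06389, 2019.

[17] M. Maier, U. von Luxburg, and M. Hein. How the result of graph clustering methods depends on the construction of the graph. arXiv:1102.2075, 2011.

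[18] A. Marino and S. Spagnolo. Un tipo di approssimazione dell'operatore $\sum D_i(a_{ij}(x)D_j)$ con operatori $\sum D_j(\beta(x)D_j)$. *Ann. Scuola Norm. Sup. Pisa*, 23:657–673, 1969.

[19] G. W. Milton. *The theory of composites*. Cambridge University Press, 2002.

[20] F. Murat and L. Tartar. H-convergence. In A. Cherkaev and R. Kohn, editors, *Topics in the mathematical modelling of composite materials*. Birkhäuser, Boston, 1997.

## Appendix: Estimates for large exponents

Put $V=-\log p$ and $H(\xi)=\|\xi\|^2+\langle\nabla V,\xi\rangle$. For smooth $Z$,
$$\Delta_\gamma e^{-\gamma Z}=\big(\gamma^2H(\nabla Z)-\gamma\Delta Z\big)e^{-\gamma Z}.\tag{10}$$
The function $H$ is convex with $H(0)=0$, and $H(\xi)\le0$ is equivalent to $\|2\xi+\nabla V\|\le\|\nabla V\|$. Since $2Q+V=d_p(\cdot,x_1)+V(x_1)$, we have $H(\nabla Q)\le0$ almost everywhere.

**Proof:** [Proof of Lemma 2] Write $\Delta_\gamma w=c_\gamma w$ with $|c_\gamma|\le1$.

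(i) Dilate normal coordinates at $x_i$ by $\sqrt\gamma$. The rescaled equations have locally bounded coefficients. By the Harnack inequality and interior $W^{2,r}$ estimates [12], every sequence of the rescaled functions $w/w(x_i)$ has a locally uniformly convergent subsequence.

The limit $\bar w>0$ solves $\Delta\bar w=\langle Py,\nabla\bar w\rangle$ on $\mathbb R^m$, where $P>0$ is the Hessian of $V$ at $x_i$. Let $d\pi=e^{-P[y]/2}dy$. Testing with $\zeta^2/\bar w$ gives
$$\int\zeta^2\|\nabla\log\bar w\|^2d\pi\le4\int\|\nabla\zeta\|^2d\pi .$$
The right side tends to zero along standard cutoffs increasing to one. Hence $\bar w\equiv1$.

(ii) On balls of radius $1/\gamma$ the same estimates give $\|\nabla w\|\le C\gamma w$. So the functions $W_\gamma=-\gamma^{-1}\log(w/w(x_1))$ are uniformly Lipschitz. Let $W$ be the uniform limit of a subsequence. For smooth $\zeta\ge0$, (10) gives
$$\int\zeta H(\nabla W_\gamma)\,dV=\gamma^{-1}\int W_\gamma\,\Delta\zeta\,dV+O(\gamma^{-2})\to0 .$$
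By weak lower semicontinuity $H(\nabla W)\le0$ almost everywhere. Thus $2W+V$ is $1$-Lipschitz with respect to $d_p$. Together with $W(x_1)=0$ this gives $W\le Q$. As this holds for every subsequential limit, (ii) follows. $\square$

**Proof:** [Proof of Lemma 3] (i) At a critical point $z\ne x_0,x_1$ the Hessian of $V$ has a negative eigenvalue. Choose normal coordinates $y$ at $z$ with $\partial_1V=-\sigma y_1+O(|y|^2)$, where $\sigma>0$. Choose $N>0$ with $2N>\Delta V(z)$.

For small $\tau$ let $\zeta$ be a logarithmic cutoff. That is, $0\le\zeta\le1$, $\zeta=1$ near $0$, $\zeta(t)=0$ for $t\ge\tau$, and $|t\zeta'(t)|\le\tau$. Put $\Lambda_0=V-N\zeta(|y|)y_1^2$ near each such $z$, and $\Lambda_0=V$ elsewhere.

Then $\Delta\Lambda_0(z)<0$ and $\|\nabla\Lambda_0\|\le C\|\nabla V\|$. For small $\tau$, non-degeneracy gives
$$\langle\nabla\Lambda_0,\nabla V\rangle=\|\nabla V\|^2+2N\sigma\zeta y_1^2+O(N\tau|y|^2)\ge\tfrac12\|\nabla V\|^2 .$$
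A small positive multiple $\Lambda$ of $\Lambda_0-\min\Lambda_0$ therefore satisfies, for some $c>0$,
$$H(-\nabla\Lambda)\le-4c\|\nabla V\|^2.\tag{11}$$

In fixed neighborhoods of the critical points $z\ne x_0,x_1$, the function $\Delta\Lambda$ is bounded above by a negative constant. On the rest of $D$, the quantity $\gamma\|\nabla V\|^2$ is at least a fixed multiple of $r^2$ when $\gamma$ is large. So we can fix $r$ and $c_0$ such that for large $\gamma$
$$\Delta\Lambda-c\gamma\|\nabla V\|^2\le-c_0\quad\text{on }D.\tag{12}$$
Since (11) implies $\langle\nabla V,\nabla\Lambda\rangle\ge c\|\nabla V\|^2$, this proves (i).

(ii) Fix $0<\eta<1$. Choose a smooth $\chi$ with $0\le\chi'\le1$ and $|\chi(t)-t|\le\eta$ which is constant near the value of $Q$ at each critical point of $V$. Then $\chi\circ Q$ is constant near each critical point. By convexity $H(\nabla(\chi\circ Q))\le0$ almost everywhere.

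Mollify $\chi\circ Q$ in charts and combine the results by a partition of unity. By convexity the resulting function $\tilde Q$ satisfies $H(\nabla\tilde Q)\le o(1)$ uniformly as the mollification radius tends to zero. It remains constant on fixed neighborhoods of the critical points, and outside these $\|\nabla V\|$ is bounded below. For a small radius we therefore have
$$|\tilde Q-Q|\le2\eta,\qquad H(\nabla\tilde Q)\le c\eta\|\nabla V\|^2,\qquad|\Delta\tilde Q|\le C_\eta\|\nabla V\|^2 .$$

Put $Z=(1-\eta)\tilde Q-\eta\Lambda$, so that $Z=Q+O(\eta)$. Convexity and (11) give $H(\nabla Z)\le-3c\eta\|\nabla V\|^2$. For large $\gamma$ it follows from (12) that on $D$
$$\gamma^2H(\nabla Z)-\gamma\Delta Z\le\gamma\eta\big(\Delta\Lambda-c\gamma\|\nabla V\|^2\big)\le-c_0\gamma\eta\le-1 .$$
By (10) this is the claim. $\square$
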